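\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\Hf}{\mathcal H_{\mathrm{fin}}}
\newcommand{\KK}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Sa}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf\Pi^1_2}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Int}{int}

\title{Closedness and Borel structure of quadratic images on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
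We prove that the joint image of four bounded quadratic forms on a separable
Hilbert space is always a Borel set. The joint image of five forms, one of them
the squared norm, can meet a line in any prescribed bounded analytic set. The
same threshold governs the closedness part of Polyak's theorem. Closedness is a
complete coanalytic property for three forms, and the conjunction of an analytic
and a coanalytic property for four. For five forms it is $\PP$-complete, so it
has no criterion logically simpler than its definition. As an application, we
show that three non-strict quadratic inequalities admit no theorem of the
alternative.
\end{abstract}

\maketitle

\section{Introduction}

Given selfadjoint operators $A=(A_1,\dots,A_m)$ on a real Hilbert space $\HH$,
consider the quadratic mapping
$$
F_A(x)=(\PI{A_1x}{x},\dots,\PI{A_mx}{x}).
$$
Building on theorems of Dines \cite{Dines} and Brickman \cite{Brickman}, Polyak
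\cite{Polyak} showed that the joint image $F_A(\R^n)$ is closed and convex when
$m=3$, $n\ge3$ and some linear combination of the $A_i$ is positive definite.
Convexity is lost for larger $m$. However, $F_A(\R^n)$ is always semialgebraic,
and it is closed whenever a positive definite combination exists.

Infinite dimensional versions were studied in \cite{BS,CFM,Nguyen}. Contino,
Fongi and Muro \cite{CFM} proved that convexity survives and that closedness
does not. They gave sufficient conditions for closedness, and asked for
conditions that are also necessary. Behind this question lies a more basic one:
what kind of set is $F_A(\HH)$? Without separability, every nonempty bounded
convex planar set is a numerical range \cite{Pollack}. On separable spaces many
non-closed convex sets still occur \cite{RR}, but Agler \cite{Agler} showed that
the numerical range of a single operator is a Borel set. This corresponds to
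three Hermitian forms, one of them the squared norm. We know of no corresponding
result for more forms; see \cite{MT} for a survey of joint numerical ranges.

This article addresses both questions on separable spaces, for every number of
forms. In both cases the answer changes between four and five. The joint image
of four forms is always Borel, with no definiteness assumption (Theorem
\ref{four}). On the other hand, the sections of codimension three of joint
numerical ranges are exactly the bounded analytic sets (Theorem
\ref{universal}). Hence five forms satisfying Polyak's hypothesis can have a
non-Borel joint image. Five is also the threshold on complex spaces, where
Agler's theorem already fails for pairs of operators (Theorem \ref{complex}).

For the three forms of Polyak's theorem, closedness can be tested by an
eigenvalue condition in each direction of the plane. We prove that this
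continuum of tests cannot be replaced by countably many Borel ones (Theorem
\ref{closed34}). For five or more forms, even when one of them is the squared
norm, closedness is $\PP$-complete (Theorem \ref{closed5}). This means that the
alternation in the definition, ``for every limit point there is a preimage'',
cannot be removed from any necessary and sufficient condition. For four forms it
can be removed. The last sections treat non-homogeneous functions and the
S-procedure.

\section{Borel joint images: the homogeneous case}

The goal of this section is to show that four quadratic forms have a Borel joint
image. We begin with the notation.

Unless otherwise stated, $\HH$ is a real, separable, infinite dimensional
Hilbert space with a fixed orthonormal basis. The span of the first $n$ basis
vectors is $\HH_n$, and $\Hf=\bigcup_n\HH_n$. We write $R(\cdot)$ and $N(\cdot)$
for range and nullspace, and $P_\M$ for the orthogonal projection onto $\M$. Let
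$\Sa$ be the set of bounded selfadjoint operators on $\HH$. For $A\in\Sa^m$ and
$\lambda\in\R^m$ put
$$
\lambda\cdot A=\sum_i\lambda_iA_i,\qquad W_\R(A)=\{F_A(x):\|x\|=1\}.
$$
Open Euclidean balls are denoted by $B(p,r)$, and $S^{m-1}$ is the unit sphere
of $\R^m$.

With the $\sigma$-algebra generated by the matrix entries, $\Sa$ is a standard
Borel space. Sums, products and norms of operators are Borel operations. So is
$C\mapsto P_{N(C)}$, since $P_{N(C)}$ is the strong limit of $\exp(-nC^2)$.

A set is \emph{analytic} if it is a projection of a Borel set, and
\emph{coanalytic} if its complement is analytic. It is $\PP$ if its complement
is a projection of a coanalytic set. These are the sets defined by formulas
$\exists y\,\mathcal R$, $\forall y\,\mathcal R$ and
$\forall y\exists z\,\mathcal R$, respectively, where $\mathcal R$ is a Borel
condition and the variables range over Polish spaces. A set in one of these
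classes is \emph{complete} if every subset of $\N^\N$ in the class is its
preimage under a Borel map. The complement of a complete set never belongs to
the same class \cite[\S26, \S37]{Kechris}.

We shall use three classical selection theorems, due to Arsenin--Kunugui,
Lusin--Novikov and Kuratowski--Ryll-Nardzewski
\cite[18.18, 18.10, 12.13]{Kechris}.

\begin{theorem}\label{tools}
Let $X$ be a standard Borel space, $Y$ a Polish space and $R\subset X\times Y$ a
Borel set, with sections $R_x\subset Y$.
\begin{itemize}
\item[(a)] If every $R_x$ is $\sigma$-compact, then $\{x:R_x\neq\emptyset\}$ is
Borel, and on this set there is a Borel map $x\mapsto y(x)\in R_x$.
\item[(b)] If every $R_x$ is countable, then $R$ is a countable union of graphs
of Borel maps defined on Borel subsets of $X$.
\item[(c)] If every $R_x$ is closed and nonempty, and
$\{x:R_x\cap O\ne\emptyset\}$ is Borel for every open $O$, then there are Borel
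maps $y_n:X\to Y$ such that $\{y_n(x)\}_n$ is a dense subset of $R_x$ for all
$x$.
\end{itemize}
\end{theorem}

We call $x$ a \emph{regular point} of $F_A$ if $A_1x,\dots,A_mx$ are linearly
independent, that is, if the derivative $F_A'(x)$ is onto. Let $U_A$ be the set
of values of $F_A$ at regular points. It is invariant under positive dilations.

\begin{lemma}\label{regular}
If $x$ is a regular point, there are $x'\in\Hf$ arbitrarily close to $x$ with
$F_A(x')=F_A(x)$. The set $\{(A,p):p\in U_A\}$ is open when $\Sa^m$ carries the
topology of entrywise convergence.
\end{lemma}
\begin{proof}
The restriction of $F_A'(x)$ to some $\HH_n$ is onto. Apply the implicit
function theorem to the equation $F_A(x''+y)=F_A(x)$, with unknown $y\in\HH_n$
and parameter $x''$, and take $x''\in\Hf$ close to $x$. This gives the first
assertion. It follows that $p\in U_A$ if and only if, for some $n$, the map
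$F_A|_{\HH_n}$ takes the value $p$ at a point where it is a submersion. This
persists under small changes of $p$ and of the finitely many entries involved.
\end{proof}

A pencil of operators may have uncountably many nontrivial nullspaces. The next
lemma gathers them into countably many subspaces, on each of which one form of
the pencil vanishes.

\begin{lemma}\label{pencil}
There are orthogonal projections $P_j$ and vectors $\lambda^j\in S^1$, $j\ge0$,
which are Borel functions of $A\in\Sa^2$, such that
$P_j(\lambda^j\cdot A)P_j=0$ for all $j$, and each $N(\lambda\cdot A)$ with
$\lambda\in S^1$ is contained in some $R(P_j)$.
\end{lemma}
\begin{proof}
Put $N_\lambda=N(\lambda\cdot A)$. If $x\in N_\lambda$ and $y\in N_\mu$, the
vector $(\PI{A_1x}{y},\PI{A_2x}{y})$ is orthogonal to $\lambda$ and to $\mu$.
Thus
\begin{equation}\label{orth}
\PI{A_1x}{y}=\PI{A_2x}{y}=0\qquad(x\in N_\lambda,\ y\in N_\mu,\ \mu\ne\pm\lambda).
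\end{equation}
Call $\lambda$ \emph{active} if $P_{N_\lambda}A_iP_{N_\lambda}\neq0$ for some
$i$. For active $\lambda$ choose $x_\lambda=x_{-\lambda}\in N_\lambda$ with
$\max_i|\PI{A_ix_\lambda}{x_\lambda}|=1$. By \eqref{orth},
$$
1\le\max_i\|A_i\|\,\|x_\lambda\|\,\|x_\lambda-x_\mu\|
$$
for every active $\mu\ne\pm\lambda$. So the $x_\lambda$ form a discrete subset
of a separable space, and only countably many $\lambda$ are active. Being active
is a Borel condition on $(A,\lambda)$. By Theorem \ref{tools}(b), the active
vectors are listed by Borel functions $\lambda^j$, $j\ge1$. Let $P_j$ be the
projection onto $N_{\lambda^j}$. Where $\lambda^j$ is undefined, put $P_j=0$ and
$\lambda^j=(1,0)$.

Let $K_A=\bigcup_\lambda N_\lambda$, let $P$ be the projection onto its closed
span, and put
$$
\M_0=\{x\in R(P):PA_1x=PA_2x=0\}=N(I-P+A_1PA_1+A_2PA_2).
$$
Both forms vanish on $\M_0$. By \eqref{orth}, $\M_0$ contains $N_\lambda$
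whenever $\lambda$ is not active. We take $P_0=P_{\M_0}$ and $\lambda^0=(1,0)$.

It remains to see that $P$ is a Borel function of $A$. The condition $x\in K_A$
says that the Gram determinant of $A_1x,A_2x$ vanishes, so it is Borel in
$(A,x)$ and closed in $x$. A closed ball of $\HH$ is compact and metrizable in
the weak topology, with the same Borel sets. Its intersection with $K_A$ is
weakly compact, because $S^1$ is compact. By Theorem \ref{tools}(a), the set of
$A$ for which $K_A$ meets a given closed ball is Borel. Every open set is a
countable union of closed balls, so Theorem \ref{tools}(c) gives Borel maps
$x_n=x_n(A)$ whose values are dense in $K_A$. Then $I-P$ is the projection onto
the nullspace of $\sum_n2^{-n}(1+\|x_n\|^2)^{-1}\PI{\cdot}{x_n}x_n$.
\end{proof}

For $k\ge0$, let $Z_k$ be the set of $(A_1,\dots,A_k,D)\in\Sa^{k+1}$ for which
the system
\begin{equation}\label{system}
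\PI{A_1x}{x}=\dots=\PI{A_kx}{x}=0,\qquad\PI{Dx}{x}>0
\end{equation}
has a solution.

\begin{proposition}\label{Z}
The sets $Z_0,Z_1,Z_2$ are Borel. Moreover, there is a Borel set
$Z_3'\subset Z_3$ that contains every tuple for which \eqref{system} has a
solution $x$ with $A_1x,A_2x$ linearly dependent.
\end{proposition}
\begin{proof}
Let $Z_k^{\mathrm{fin}}$ be the set of tuples with a solution in $\Hf$. It is
Borel, because the existence of a unit solution in $\HH_n$ with
$\PI{Dx}{x}\ge1/n$ is a closed condition on finitely many entries. By Lemma
\ref{regular}, it contains every tuple having a solution with $A_1x,\dots,A_kx$
independent. In particular $Z_0=Z_0^{\mathrm{fin}}$, and
$$
Z_1=Z_1^{\mathrm{fin}}\cup\{(A_1,D):P_{N(A_1)}DP_{N(A_1)}\in Z_0\}.
$$
Apply Lemma \ref{pencil} to $(A_1,A_2)$ and put
$C_j=P_j(\lambda^j_1A_2-\lambda^j_2A_1)P_j$. For $x\in R(P_j)$, the first two
equations of \eqref{system} are equivalent to $\PI{C_jx}{x}=0$. Hence
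$$
Z_2=Z_2^{\mathrm{fin}}\cup\bigcup_j\{(C_j,P_jDP_j)\in Z_1\},
$$
and we may take $Z_3'=\bigcup_j\{(C_j,P_jA_3P_j,P_jDP_j)\in Z_2\}$.
\end{proof}

The set $Z_3$ itself is not Borel (Theorem \ref{feasible}). To handle four forms
we therefore have to find the right pencil, and we will read it from the
geometry of $U_A$.

\begin{lemma}\label{fold}
Let $A\in\Sa^m$ and $p=F_A(x)$. Suppose that $\{\mu:(\mu\cdot A)x=0\}$ is a
line, spanned by a unit vector $\lambda$, and that $\lambda\cdot A$ has infinite
rank. Then, after replacing $\lambda$ by $-\lambda$ if necessary,
$B(p+r\lambda,r)\subset U_A$ for some $r>0$.
\end{lemma}
\begin{proof}
The nullspace $K$ of $F_A'(x)$ has finite codimension. If the form of
$\lambda\cdot A$ vanished on $K$, then $\lambda\cdot A$ would map $K$ into
$K^\perp$ and would have finite rank. So we may assume that
$\PI{(\lambda\cdot A)z}{z}=1$ for some $z\in K$.

The derivative $F_A'(x)$ maps $K^\perp$ bijectively onto $\lambda^\perp$. By the
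implicit function theorem, for small $v\in\lambda^\perp$ and $s\in\R$ there are
smooth functions $y(v,s)\in K^\perp$ and $h(v,s)\in\R$ with $y(0,0)=0$ and
\begin{equation}\label{normalform}
F_A(x+y(v,s)+sz)=p+v+h(v,s)\lambda.
\end{equation}
Since $z\in K$, we have $\partial_sy(0,0)=0$. Since $(\lambda\cdot A)x=0$, we
have $h=\PI{(\lambda\cdot A)(y+sz)}{y+sz}$. Thus $h(0,s)=s^2+O(|s|^3)$ and
$h(v,0)\le C|v|^2$. Choose $\delta,\varepsilon>0$ so that, for
$|v|<\varepsilon$, the function $h(v,\cdot)$ is convex on $[0,\delta]$ and
$h(v,\delta)>\delta^2/2$.

Let $|v|<\varepsilon$ and $C|v|^2<a<\delta^2/2$. Then $h(v,s)=a$ for some
$s\in(0,\delta)$, and $\partial_sh(v,s)>0$ by convexity. By \eqref{normalform},
$p+v+a\lambda$ is attained at a regular point. Finally, the points
$p+v+a\lambda$ of $B(p+r\lambda,r)$ satisfy $|v|^2<2ra$ and $a<2r$. For small
$r$ they are all of this kind.
\end{proof}

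\begin{theorem}\label{four}
For $m\le4$ and every $A\in\Sa^m$, the joint image $F_A(\HH)$ is a Borel set.
More precisely:
\begin{itemize}
\item[(i)] the set $\{(A,p)\in\Sa^3\times S^2:p\in F_A(\HH)\}$ is Borel;
\item[(ii)] there is a Borel set $\mathcal E\subset\Sa^4\times S^3$, whose
sections $\mathcal E_A$ are countable, such that
$\{(A,p)\in(\Sa^4\times S^3)\setminus\mathcal E:p\in F_A(\HH)\}$ is Borel.
\end{itemize}
\end{theorem}
\begin{proof}
Since $F_A(\HH)$ is a cone, the first assertion follows from (ii), adding zero
operators if $m<4$.

(i) Choose a basis $\mu_1,\mu_2$ of $p^\perp$ as a Borel function of $p$. Then
$p\in F_A(\HH)$ if and only if $(\mu_1\cdot A,\mu_2\cdot A,p\cdot A)\in Z_2$.

(ii) As in the proof of Proposition \ref{Z}, the condition $p\in F_A(\Hf)$ is
Borel. Having finite rank is also a Borel condition. If all the $A_i$ have
finite rank, then $F_A$ factors through a finite dimensional quotient, and
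$F_A(\HH)=F_A(\Hf)$. So it suffices to work on the Borel set $X$ of pairs
$(A,p)$ such that $p\notin F_A(\Hf)$ and some $A_i$ has infinite rank. For
$(A,p)\in X$ we have $p\notin U_A$, and we define
\begin{align*}
R^1_{A,p}&=\{\lambda\in S^3:B(p+\lambda/n,1/n)\subset U_A\text{ for some }n\},\\
R^2_{A,p}&=\{\lambda\in S^3\cap p^\perp:\lambda\cdot A\text{ has finite rank}\}.
\end{align*}
Note that $R^1_{A,p}\subset p^\perp$. Otherwise one of the balls would contain a
positive multiple of $p$, and $p$ would belong to $U_A$.

For fixed $n$, the inclusion defining $R^1$ is a closed condition on $\lambda$.
It is a $G_\delta$ condition on $(A,p,\lambda)$, by Lemma \ref{regular} applied
to the smaller concentric closed balls. Hence $R^1$ and $R^2$ are Borel
relations with $\sigma$-compact sections. Let $\mathcal E$ be the set of
$(A,p)\in X$ for which $R^1_{A,p}$ or $R^2_{A,p}$ contains three independent
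vectors. It is Borel by Theorem \ref{tools}(a).

We check that $\mathcal E_A$ is countable. The vectors $\lambda$ with
$\lambda\cdot A$ of finite rank form a proper subspace of $\R^4$, so $R^2$
contributes at most two points. For $R^1$ we adapt the usual proof that a convex
body has countably many vertices. Suppose that uncountably many $p$ have
independent $\lambda_1,\lambda_2,\lambda_3\in R^1_{A,p}$. We may assume that one
radius $r$ works for all of them. Among these data there is a sequence
$(p^k,\lambda_1^k,\lambda_2^k,\lambda_3^k)$ converging to another of the data,
$(p,\lambda_1,\lambda_2,\lambda_3)$, with $p^k\ne p$. Since $p,p^k\notin U_A$,
$$
2r\,\lambda_i\cdot(p^k-p)\le|p^k-p|^2,\qquad
2r\,\lambda^k_i\cdot(p-p^k)\le|p^k-p|^2 .
$$
Any limit point of $(p^k-p)/|p^k-p|$ is then a unit vector orthogonal to
$\lambda_1,\lambda_2,\lambda_3$ and to $p$. This is impossible in $\R^4$.

Now let $(A,p)\in X\setminus\mathcal E$ and $i\in\{1,2\}$. The orthonormal bases
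$(\mu_1,\mu_2,\mu_3)$ of $p^\perp$ with $\mu_3\perp R^i_{A,p}$ form a nonempty
compact set. The condition $\mu_3\perp R^i_{A,p}$ is Borel, by Theorem
\ref{tools}(a) applied to the set of $\lambda\in R^i_{A,p}$ with
$\lambda\cdot\mu_3\neq0$. By the same theorem, we can choose such a basis
$(\mu^i_1,\mu^i_2,\mu^i_3)$ as a Borel function of $(A,p)$. The proof will be
complete once we show that
$$
p\in F_A(\HH)\iff
(\mu_1^i\cdot A,\ \mu_2^i\cdot A,\ \mu_3^i\cdot A,\ p\cdot A)\in Z_3'
\ \text{ for }i=1\text{ or }i=2.
$$
If the right side holds, $F_A$ attains a positive multiple of $p$, and hence
$p$. Conversely, let $p=F_A(x)$ and $\Lambda=\{\lambda:(\lambda\cdot A)x=0\}$.
Then $\Lambda\subset p^\perp$, and $\Lambda\ne\{0\}$ because $p\notin U_A$. By
Proposition \ref{Z}, it is enough to see that $\Lambda$ meets one of the planes
$\operatorname{span}\{\mu_1^i,\mu_2^i\}$ nontrivially. If $\dim\Lambda\ge2$,
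this holds because $\dim p^\perp=3$. If $\dim\Lambda=1$, then by Lemma
\ref{fold} $\Lambda$ is spanned by a vector of $R^1_{A,p}$ or of $R^2_{A,p}$,
and this vector lies in the corresponding plane.
\end{proof}

\begin{remark}\label{hermitian}
Hermitian forms on a complex Hilbert space are quadratic forms on the underlying
real space. Thus Theorem \ref{four} covers four Hermitian forms. In particular,
the joint numerical range of three selfadjoint operators on a separable space is
Borel, over either field.
\end{remark}

\section{Non-Borel joint images: the case of five forms}

In this section we construct quadratic forms whose common zeros are indexed by
an arbitrary $G_\delta$ subset of a circle. The starting point is a numerical
range that touches the unit circle in a prescribed set; for earlier
constructions of this kind see \cite{RR}. The scalar field $\mathbb K$ is $\R$
or $\C$.

For $d=1,2$, let $H^{-d}$ be the Sobolev space of $\mathbb K$-valued
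distributions $x$ on $\R/2\pi\Z$, normed by
$$
\|x\|_d^2=\kappa_d\sum_{n\in\Z}\frac{|x(e^{-in\theta})|^2}{(1+n^2)^{d}},
\qquad \kappa_d^{-1}=\sum_{n\text{ even}}\frac1{(1+n^2)^{d}} .
$$
Multiplication by a smooth function is bounded on $H^{-d}$, and the inclusion
$H^{-1}\subset H^{-2}$ is compact. A function or distribution is called
\emph{periodic} if it is invariant under translation by $\pi$, and
\emph{antiperiodic} if this translation changes its sign. Let $\D$ be the space
of antiperiodic elements of $H^{-1}$, and put
$$
k_t=\tfrac12(\delta_t-\delta_{t+\pi})\in\D,\qquad
e_t=\tfrac12(\delta_t+\delta_{t+\pi}),\qquad g_t(\theta)=\sin(\theta-t).
$$
Then $\|e_t\|_d=1$. For smooth periodic $f$ and smooth antiperiodic $g$ we have
$fk_t=f(t)k_t$, $gk_t=g(t)e_t$ and $k_t(g)=g(t)$. Since the zeros of $g_t$ are
simple,
\begin{equation}\label{kernel}
\{x\in\D:g_tx=0\}=\mathbb Kk_t .
\end{equation}
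For $x\in\D$ define
\begin{align*}
\nu_d(x)&=\|x\cos\|_d^2+\|x\sin\|_d^2,\\
\tau_d(x)&=\|x\cos\|_d^2-\|x\sin\|_d^2+2i\re\PI{x\cos}{x\sin}_d .
\end{align*}
Direct computation gives
\begin{equation}\label{identity}
\nu_d(x)-\re\big(e^{-2it}\tau_d(x)\big)=2\|g_tx\|_d^2,\qquad
\nu_d(k_t)=1,\qquad\tau_d(k_t)=e^{2it}.
\end{equation}
We give $\D$ the Hilbert norm $\nu_1^{1/2}$. It is equivalent to $\|\cdot\|_1$,
because $x=(x\cos)\cos+(x\sin)\sin$. Let $\KK=\ell_2(\D)$, with coordinates
indexed by $n\geq0$.

A \emph{weight} is a sequence $f=(f_n)_{n\ge0}$ of smooth real periodic
functions in which $f_0$ is a positive constant. To a weight we associate
$$
\rho_f(t)=\sum_nf_n(t)^2\in(0,\infty],\qquad
\M_f=\{y\in\KK:f_0y_n=f_ny_0\text{ for all }n\},
$$
and, for $y\in\KK$,
$$
\tau_f(y)=\sum_n\tau_1\big((P_{\M_f}y)_n\big),\qquad
Ly=f_0^{-1}y_0(e^{i\theta})\in\C .
$$
When $\rho_f(t)<\infty$, the vector $v_t=(f_n(t)k_t)_n$ belongs to $\M_f$, and
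$$
\|v_t\|^2=\rho_f(t),\qquad\tau_f(v_t)=\rho_f(t)e^{2it},\qquad Lv_t=e^{it}.
$$

\begin{lemma}\label{model}
We have $|\tau_f(y)|\le\|y\|^2$ on $\KK$. For $y\ne0$, the equality
$\tau_f(y)=e^{2it}\|y\|^2$ holds if and only if $\rho_f(t)<\infty$ and
$y\in\mathbb Kv_t$.
\end{lemma}
\begin{proof}
Let $P=P_{\M_f}$. By \eqref{identity}, for every $t$,
$$
\|y\|^2-\re\big(e^{-2it}\tau_f(y)\big)=\|y-Py\|^2+2\sum_n\|g_t(Py)_n\|_1^2\ge0 .
$$
If this vanishes, then $y\in\M_f$, and $y_0\in\mathbb Kk_t$ by \eqref{kernel}.
So $y$ is a multiple of the sequence $(f_n(t)k_t)_n$, which must be square
summable if $y\neq0$. The converse was noted above.
\end{proof}

For $\mathbb K=\R$ we obtain three real quadratic forms on $\KK$,
$$
q_f(y)=\big(\|y\|^2-|Ly|^2,\ \tau_f(y)-(Ly)^2\big)\in\R\times\C=\R^3 .
$$
Let $\Gamma$ be the convex cone $\{(s,\zeta)\in\R\times\C:|\zeta|\le s\}$.

\begin{lemma}\label{zeros}
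The map $q_f$ takes no value in $-\Int\Gamma$. Its nontrivial zeros are the
nonzero multiples of the vectors $v_t$ with $\rho_f(t)=1$.
\end{lemma}
\begin{proof}
The point $(|Ly|^2,(Ly)^2)$ lies on $\partial\Gamma$. It is the sum of
$(\|y\|^2,\tau_f(y))\in\Gamma$ and $-q_f(y)$, so $-q_f(y)\notin\Int\Gamma$. If
$q_f(y)=0$ and $y\ne0$, then $|\tau_f(y)|=\|y\|^2$, and $y$ is a multiple of
some $v_t$ by Lemma \ref{model}. Finally, $q_f(v_t)=(\rho_f(t)-1)(1,e^{2it})$.
\end{proof}

\begin{lemma}\label{weight}
Let $G\subset\R/\pi\Z$ be a $G_\delta$ set, and let $\alpha_1,\dots,\alpha_k$ be
continuous real periodic functions. There is a weight $f$ such that
$\rho_f\le1$, $G=\{\rho_f=1\}$, and the following holds. For each $j$ and each
smooth antiperiodic function $g$, there is a bounded $\mathbb K$-linear map
$u:\KK\to\C$ with $u(v_t)=\alpha_j(t)g(t)$ for all $t$.
\end{lemma}
\begin{proof}
Write $\alpha_j=\sum_{n\ge1}\beta_{j,n}$, with $\beta_{j,n}$ smooth, real and
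periodic, and $\|\beta_{j,n}\|_\infty=O(4^{-n})$. Choose $\varepsilon>0$ so that
the continuous function
$r=\varepsilon^2+\sum_{j,n}(\varepsilon2^n\beta_{j,n})^2$ is less than $1/2$.
Write $G=\bigcap_{n\ge2}O_n$ with $O_n$ open, and put
$\rho=\frac12+\sum_{n\ge2}2^{-n}1_{O_n}$.

The function $\rho-r$ is positive and lower semicontinuous. So it is the limit
of an increasing sequence of positive continuous periodic functions $h_n$,
$n\geq1$. Choose smooth periodic $\gamma_n$ with
$(1-\frac1n)h_n<\gamma_n<(1-\frac1{n+1})h_n$, and put $\gamma_0=0$. The sequence
$(\gamma_n)$ increases strictly to $\rho-r$.

Let $f$ consist of $f_0=\varepsilon$, the functions $\varepsilon2^n\beta_{j,n}$
and the functions $(\gamma_n-\gamma_{n-1})^{1/2}$. Then $\rho_f=\rho$. If
$y_{(j,n)}$ denotes the coordinate corresponding to $\varepsilon2^n\beta_{j,n}$,
we may take $u(y)=\sum_n\varepsilon^{-1}2^{-n}y_{(j,n)}(g)$.
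\end{proof}

Every analytic set $E\subset[a,b]^k$ can be written as
\begin{equation}\label{rep}
E=\alpha(G),\quad G\subset[0,1]\text{ a }G_\delta\text{ set},\quad
\alpha:\R/\pi\Z\to[a,b]^k\text{ continuous}.
\end{equation}
Indeed, $E$ is the projection of a $G_\delta$ subset of $[a,b]^k\times[0,1]$
\cite[14.3]{Kechris}. It suffices to pull this subset back by a continuous map
of $[0,1]$ onto $[a,b]^k\times[0,1]$, and to extend the first $k$ components of
that map to the circle.

\begin{theorem}\label{universal}
A set $E\subset\R^k$ is bounded and analytic if and only if there is
$A\in\Sa^{3+k}$ such that
$$
W_\R(A)\cap(\{0\}\times\R^k)=\{0\}\times E .
$$
In particular, there is $A\in\Sa^4$ for which neither $W_\R(A)$ nor the joint
image $F_{(A,I)}(\HH)\subset\R^5$ is a Borel set.
\end{theorem}
\begin{proof}
The set $W_\R(A)$ is a bounded continuous image of a Polish space, so its
sections are bounded and analytic. Conversely, write $E=\alpha(G)$ as in
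\eqref{rep}. Lemma \ref{weight}, with $\mathbb K=\R$, gives a weight $f$ and
maps $u_j$ with $u_j(v_t)=\alpha_j(t)e^{it}$. On $\KK\cong\HH$ define $A$ by
$$
F_A(y)=\big(q_f(y),\ \re(u_1(y)\overline{Ly}),\dots,\re(u_k(y)\overline{Ly})\big).
$$
By Lemma \ref{zeros}, the unit vectors with $q_f(y)=0$ are the vectors $\pm v_t$
with $t\in G$. For these, $F_A(\pm v_t)=(0,\alpha(t))$.

For the last assertion, take $E\subset[0,1]$ analytic and not Borel, and note
that $W_\R(A)$ is a hyperplane section of $F_{(A,I)}(\HH)$.
\end{proof}

By Remark \ref{hermitian}, the number $3+k$ cannot be lowered when $k=1$. Over
$\C$, convexity holds for one more form than over $\R$, so one might expect a
larger threshold there. This is not the case.

\begin{theorem}\label{complex}
For every analytic set $E\subset[1,2]$ there are bounded operators $T_1,T_2$ on
a separable complex Hilbert space whose joint numerical range
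$$
W(T_1,T_2)=\{(\PI{T_1y}{y},\PI{T_2y}{y}):\|y\|=1\}\subset\C^2
$$
satisfies $\{a\in[1,2]:(0,a+i/a)\in W(T_1,T_2)\}=E$. In particular, $W(T_1,T_2)$
need not be Borel.
\end{theorem}
\begin{proof}
Write $E=\alpha(G)$ as in \eqref{rep}. Apply Lemma \ref{weight}, with
$\mathbb K=\C$, to $G$ and the functions $\alpha^{\pm1/2}$. We get a weight $f$
and linear functionals with $u_1(v_t)=\alpha(t)^{1/2}e^{it}$ and
$u_2(v_t)=\alpha(t)^{-1/2}e^{-it}$. The real and imaginary parts of $\tau_f$ are
bounded Hermitian forms, so we can define $T_1,T_2$ on $\KK$ by
$$
\PI{T_1y}{y}=\tau_f(y)-u_1(y)\overline{u_2(y)},\qquad
\PI{T_2y}{y}=|u_1(y)|^2+i|u_2(y)|^2 .
$$
For $t\in G$, the unit vector $v_t$ gives the point $(0,\alpha(t)+i/\alpha(t))$.

Conversely, suppose that a unit vector $y$ gives $(0,a+i/a)$. Then
$|\tau_f(y)|=|u_1(y)||u_2(y)|=1$, so $y=cv_t$ for some $c$ and $t$, by Lemma
\ref{model}. Now $|c|^2=|u_1(y)||u_2(y)|=1$. Hence $\rho_f(t)=1$, that is,
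$t\in G$, and $a=\alpha(t)\in E$.
\end{proof}

\section{The closedness part of Polyak's theorem}

From now on all spaces are real. Let
$$
\mathcal C_m=\{A\in\Sa^m:F_A(\HH)\text{ is closed}\}.
$$
The condition $p\in\overline{F_A(\HH)}$ is Borel in $(A,p)$, since it can be
tested on a countable dense subset of $\HH$. The condition $p\in F_A(\HH)$ is
analytic. Therefore $\mathcal C_m$ is always $\PP$.

Suppose that some linear combination of the operators is positive and
invertible. As in \cite{CFM}, a change of coordinates and of inner product then
reduces the problem to a tuple $(A,I)$. By homogeneity, $F_{(A,I)}(\HH)$ is
closed if and only if $W_\R(A)$ is closed. For $A\in\Sa^2$ the set $W_\R(A)$ is
convex, by Brickman's theorem \cite{Brickman,ML}. This leads to the following
criterion. It only restates the familiar description of a numerical range by its
support lines (see e.g.\ \cite[Lemma 2.1]{Lins}).

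\begin{proposition}\label{criterion}
Let $A\in\Sa^2$ and $A(\theta)=\cos\theta\,A_1+\sin\theta\,A_2$, and let
$h(\theta)$ be the maximum of the spectrum of $A(\theta)$. Then $W_\R(A)$ is
closed if and only if, for every $\theta$, both one-sided derivatives
$h'_\pm(\theta)$ are eigenvalues of the compression of $A(\theta+\pi/2)$ to
$N(A(\theta)-h(\theta)I)$.
\end{proposition}
\begin{proof}
The function $h$ is the support function of $\overline{W_\R(A)}$. In the frame
rotated by $\theta$, the face with outer normal $(\cos\theta,\sin\theta)$ has
endpoints $(h(\theta),h'_\pm(\theta))$. These points include all the extreme
points, so the convex set $W_\R(A)$ is closed exactly when it contains them. A
unit vector is mapped into the face if and only if it lies in
$N(A(\theta)-h(\theta)I)$. If it is mapped to an endpoint, then it maximizes or
minimizes the form of the compression on the unit sphere. So it is an
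eigenvector with eigenvalue $h'_\pm(\theta)$. The converse is clear.
\end{proof}

We shall see that the quantifier over $\theta$ cannot be avoided. For this we
use the classical coding of trees by nested intervals. A \emph{tree} on a
countably infinite alphabet is a nonempty set of finite words that is closed
under taking initial segments. The trees without infinite branches form a
complete coanalytic set \cite[27.1]{Kechris}. We write $|s|$ for the length of a
word $s$, $s|j$ for its initial segment of length $j$, and $s^-$ for $s$ without
its last letter.

Put $I_\emptyset=\R/\pi\Z$. For $s\ne\emptyset$ fix nonempty open intervals
$I_s\subset(0,1)$ of length at most $2^{-|s|}$, such that
$\overline{I_s}\subset I_{s^-}$ and distinct words of the same length have
disjoint intervals. For each $t$, the words $s$ with $t\in I_s$ form a chain.
Each infinite word $\sigma$ determines a single point
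$t_\sigma\in\bigcap_nI_{\sigma|n}$. Normalizing a locally finite family of bump
functions on $I_s$, fix smooth periodic functions $f_{s,i}$ with
$\sum_if_{s,i}^2=1_{I_s}$.

Given a tree $T$ and positive numbers $w=(w_n)_{n\ge0}$, let $f=f(T,w)$ be the
weight consisting of $f_0=\sqrt{w_0}$ and the functions
$1_T(s)\sqrt{w_{|s|}}\,f_{s,i}$, $s\neq\emptyset$, listed in a fixed order. Then
\begin{equation}\label{treeweight}
\rho_f(t)=\sum_{s\in T,\ t\in I_s}w_{|s|}.
\end{equation}
For fixed $w$, the forms $\tau_f$ and $q_f$ are Borel functions of $T$. Indeed,
each operator $R_ny=f_0y_n-f_ny_0$ depends only on whether one given word
belongs to $T$, and $\M_f$ is the nullspace of
$\sum_n2^{-n}(1+\|R_n\|^2)^{-1}R_n^*R_n$.

\begin{theorem}\label{closed34}
The sets $\mathcal C_3$ and $\{A\in\Sa^2:(A,I)\in\mathcal C_3\}$ are complete
coanalytic, and hence not Borel. The set $\mathcal C_4$ is the intersection of
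an analytic set and a coanalytic set.
\end{theorem}
\begin{proof}
The cone $F_A(\HH)$ is closed if and only if it contains every unit vector $p$
of its closure. For $m=3$ this is a coanalytic condition, by Theorem
\ref{four}(i). For $m=4$, the requirement for all $p\notin\mathcal E_A$ is
coanalytic, by Theorem \ref{four}(ii). The points of $\mathcal E_A$ are listed
by countably many Borel functions of $A$, by Theorem \ref{tools}(b). So the
requirement for them is a countable conjunction of analytic conditions, and is
analytic.

To prove completeness, let $f=f(T,w)$ with all $w_n=1$, and let
$W=\{\tau_f(y):\|y\|=1\}\subset\C=\R^2$. This set is convex. By Lemma
\ref{model}, it lies in the closed unit disc, and it contains $e^{2it}$ if and
only if $\rho_f(t)<\infty$. If $T$ has no infinite branch, then $\rho_f$ is
finite everywhere and $W$ is the closed disc. If $\sigma$ is an infinite branch,
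then $e^{2it_\sigma}\notin W$. But the endpoints of $I_{\sigma|n}$ tend to
$t_\sigma$, and each of them lies in only finitely many $I_s$. So $W$ is not
closed.
\end{proof}

We turn to five forms. Here it is not enough to prescribe one section of the
image: we must also make sure that no limit point is missing anywhere else.

Take the alphabet $\{-1,1\}\times\N$, and put $J_+=(1,2)$ and $J_-=(2,3)$. Let
$f$ be the weight of the full tree with $w_n=2^{-n}$, enlarged by two families
of smooth functions whose squares add up to $1_{J_+}$ and to $1_{J_-}$. Thus
$f_0=1$ and
$$
\rho(t):=\rho_f(t)=\sum_{s:\,t\in I_s}2^{-|s|}+1_{J_+\cup J_-}(t)\in[1,2].
$$
We work in the Hilbert space $\M=\M_f$ and identify $y\in\M$ with $x=y_0\in\D$.
Then $\|x\|^2=\sum_n\nu_1(f_nx)$, and every $k_t$ belongs to $\M$, with
$\|k_t\|^2=\rho(t)$. Define
$$
q(x)=\big(\nu_2(x)-|Lx|^2,\ \tau_2(x)-(Lx)^2\big),\qquad x\in\M .
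$$
These three forms are given by compact operators, because the inclusion
$\M\subset H^{-2}$ is compact. By \eqref{kernel}, \eqref{identity} and the
argument of Lemma \ref{zeros},
\begin{equation}\label{qzeros}
q(\M)\cap(-\Int\Gamma)=\emptyset,\qquad q^{-1}(0)=\bigcup_t\R k_t .
\end{equation}

\begin{lemma}\label{open}
If $x\in\M$ and $q(x)\ne0$, then the range of $q'(x)$ meets $\Int\Gamma$.
\end{lemma}
\begin{proof}
Suppose not. Then some nonzero linear functional $\ell$ vanishes on the range of
$q'(x)$ and is nonnegative on $\Gamma$. Put
$\ell_a(s,\zeta)=\frac12(s-\re(e^{-2ia}\zeta))$. Since $\Gamma$ is self-dual, we
can write $\ell=\beta\ell_a+\beta'\ell_{a'}$ with $a'=a+\pi/2$, $\beta>0$ and
$\beta'\ge0$.

For periodic $z,z'\in H^{-2}$ let $[z,z']=\PI{z}{z'}_2-z(1)z'(1)$, where $1$ is
the constant function. By \eqref{identity}, $\ell_a(q(x))=[g_ax,g_ax]$. So the
symmetric bilinear form associated with $\ell\circ q$ is
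$$
b(x,x')=\beta[g_ax,g_ax']+\beta'[g_{a'}x,g_{a'}x'],
$$
and our assumption says that $b(x,\cdot)=0$ on $\M$.

Suppose first that $\beta'=0$. Testing against $k_t$ gives
$g_a(t)[g_ax,e_t]=0$ for all $t$. So the continuous function
$t\mapsto[g_ax,e_t]$ vanishes identically. The form $[\cdot,\cdot]$ is diagonal
in the Fourier basis, with nonzero coefficients $\kappa_2-1$ and
$\kappa_2(1+n^2)^{-2}$, $n\ne0$. Hence $g_ax=0$. By \eqref{kernel}, $x\in\R k_a$
and $q(x)=0$, a contradiction.

Suppose now that $\beta'>0$. The vector
$\eta(t)=(\sqrt\beta\,g_a(t),\sqrt{\beta'}\,g_{a'}(t))$ runs through all
directions of the plane, and
$$
b(k_t,k_{t'})=\big(\eta(t)\cdot\eta(t')\big)\,\big(\PI{e_t}{e_{t'}}_2-1\big).
$$
The last factor is zero for $t=t'$. It is negative for $t\not\equiv t'\pmod\pi$,
because $e_t$ and $e_{t'}$ are then distinct unit vectors. Choose $t_1,t_2,t_3$
so that the $\eta(t_i)$ form angles of $2\pi/3$ with each other. The matrix
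$(b(k_{t_i},k_{t_j}))$ has zero diagonal and positive off-diagonal entries. So
its trace is zero and its determinant is positive, and it has two negative
eigenvalues. Thus $b$ is negative definite on a plane $V\subset\M$.

Since $x\neq0$ and $b(x,\cdot)=0$, the space $V+\R x$ has dimension three and
$b$ is negative semidefinite on it. It contains some $x'\ne0$ with $Lx'=0$. Then
$x'(g_a)=x'(g_{a'})=0$, so
$$
b(x',x')=\beta\|g_ax'\|_2^2+\beta'\|g_{a'}x'\|_2^2>0,
$$
because $g_a^2+g_{a'}^2=1$. This is again a contradiction.
\end{proof}

Next we add a diagonal summand, which will supply the limit points that do not
lie over $0\in\R^3$. Choose nonempty convex polytopes
$\Delta_j\subset\Int\Gamma\cap B(0,j)$, $j\geq1$, such that every compact subset
of $\Int\Gamma$ lies in $\Delta_j$ for all large $j$. Let $p_1,p_2,\dots$ list
successively the vertices of the polytopes
$$
V_j=j^{-2}\Delta_j\times[-3-\tfrac1j,\,3+\tfrac1j]\times\{1\}\subset\R^5,
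$$
and define $\Theta(z)=\sum_iz_i^2p_i$ for $z\in\ell_2$. The set $\Theta(\ell_2)$
is a convex cone containing every $V_j$. The first three forms of $\Theta$ are
compact, and together they map $\ell_2\setminus\{0\}$ into $\Int\Gamma$. The
fourth is a compact perturbation of a form of norm $3$. The fifth is $\|z\|^2$.

\begin{lemma}\label{fill}
Let $c=c_1+c_2$ be a bounded quadratic form on $\M$, where
$|c_1(x)|\le3\|x\|^2$ and $c_2$ has finite rank. Suppose that the range of
$\varphi(t)=c(k_t)/\rho(t)$ is a dense subset of $[-3,3]$. Then the image of
$$
F(x,z)=\big(q(x),c(x),\|x\|^2\big)+\Theta(z),\qquad(x,z)\in\M\oplus\ell_2,
$$
is closed if and only if the range of $\varphi$ is all of $[-3,3]$.
\end{lemma}
\begin{proof}
Let $S$ be the image of $F$, and note that $S+\Theta(\ell_2)\subset S$. Let $Q$
denote the first three components of $F$, and put
$\Omega=\{(0,a,r)\in\R^3\times\R\times\R:|a|\le3r\}$. By \eqref{qzeros},
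$Q(x,z)=0$ if and only if $z=0$ and $x$ is a multiple of some $k_t$. Hence
$$
S\cap(\{0\}\times\R^2)=\{(0,r\varphi(t),r):r\ge0,\ t\in\R\}.
$$
This is a dense subset of $\Omega$. If $S$ is closed, it must equal $\Omega$, so
$\varphi$ is onto $[-3,3]$.

Conversely, suppose that $\varphi$ is onto, so that $\Omega\subset S$. Let
$p=\lim F(\xi_n)$. We split off a weak limit, as in \cite{Lancaster}. The last
component of $F$ is the squared norm, so we may assume that $\xi_n$ converges
weakly to some $\xi=(x,z)$. Then $F(\xi_n)=F(\xi)+F(\xi_n-\xi)+o(1)$. Compact
forms tend to zero along weakly null sequences. Therefore
$$
p=F(\xi)+(0,a,r)\quad\text{with}\quad(0,a,r)\in\Omega .
$$
If $r=0$, then $p=F(\xi)\in S$. If $Q(\xi)=0$, then $F(\xi)\in\Omega$, and so
$p\in\Omega\subset S$.

Assume now that $r>0$ and $Q(\xi)\ne0$. There is $\eta\in\M\oplus\ell_2$ with
$\gamma:=-Q'(\xi)\eta\in\Int\Gamma$. Indeed, if $z\ne0$ we take $\eta=(0,-z)$,
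and if $z=0$ we use Lemma \ref{open}. As $j\to\infty$,
$$
p-F(\xi+j^{-2}\eta)=\big(j^{-2}\gamma+O(j^{-4}),\ a+O(j^{-2}),\ r+O(j^{-2})\big).
$$
Divided by its last coordinate, this vector becomes
$$
\big(j^{-2}(\gamma/r+o(1)),\ a/r+O(j^{-2}),\ 1\big),
$$
which lies in $V_j$ for large $j$. Hence
$p\in F(\xi+j^{-2}\eta)+\Theta(\ell_2)\subset S$.
\end{proof}

\begin{theorem}\label{closed5}
For every $m\ge5$, the sets $\mathcal C_m$ and
$\{A\in\Sa^{m-1}:(A,I)\in\mathcal C_m\}$ are $\PP$-complete. For $m=5$, the
reduction uses tuples $(A_1,A_2,A_3,A_4,I)$ in which $A_1,A_2,A_3$ are fixed
compact operators and only $A_4$ varies.
\end{theorem}
\begin{proof}
Since zero operators can be added, we may assume that $m=5$. Let
$\mathcal P\subset\N^\N$ be a $\PP$ set, and let $\mathbb D$ be the set of
dyadic rationals in $[-1,1]$. The space $[-1,1]\setminus\mathbb D$ is Borel
isomorphic to $\N^\N$. So there is an analytic set
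$E\subset\N^\N\times[-1,1]$, containing $\N^\N\times\mathbb D$, such that
$$
\mathcal P=\{\omega:E_\omega=[-1,1]\}.
$$
The pairs $(\omega,\varepsilon)\in\N^\N\times\{-1,1\}^\N$ with
$\sum_{j\geq1}\varepsilon_j2^{-j}\in E_\omega$ form an analytic set. By the tree
representation of analytic sets \cite[\S25.A]{Kechris}, there are trees
$T_\omega$ on $\{-1,1\}\times\N$, depending continuously on $\omega$, with the
following property: $\sum_j\varepsilon_j2^{-j}\in E_\omega$ if and only if
$\varepsilon$ is the first coordinate of an infinite branch of $T_\omega$.

For a word $s=((\varepsilon_j,n_j))_{1\le j\le|s|}$ put
$$
a_s=\sum_{1\le j\le|s|,\ s|j\in T_\omega}\varepsilon_j2^{-j}\in\mathbb D,
\qquad\rho_s=2-2^{-|s|}.
$$
For $s\ne\emptyset$ put
$$
b_s=2^{|s|}(\rho_sa_s-\rho_{s^-}a_{s^-})=2^{|s|}\rho_s(a_s-a_{s^-})+a_{s^-},
$$
so that $|b_s|\le3$. Define $c_1(x)=\sum_{n\ge1}\beta_n\nu_1(f_nx)$, where
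$\beta_n=b_s$ if $f_n$ is attached to $I_s$, and $\beta_n=\pm2$ if $f_n$ is
attached to $J_\pm$. Then $|c_1(x)|\le3\|x\|^2$, and $c_1$ is a Borel function
of $\omega$.

Let $\psi$ be a smooth periodic function that vanishes outside $J_+\cup J_-$,
with $\psi(J_+)=[0,4]$ and $\psi(J_-)=[-4,0]$. Put
$c_2(x)=\re\big(x(\psi e^{i\theta})\overline{Lx}\big)$. This form has finite
rank, and $c_2(k_t)=\psi(t)$.

We compute $\varphi$ for $c=c_1+c_2$. On $J_\pm$ we have $\rho=2$ and
$\varphi=\pm1+\psi/2$. So $\varphi(J_+)=[1,3]$ and $\varphi(J_-)=[-3,-1]$. For
the remaining $t$,
$$
c(k_t)=\sum_{s\ne\emptyset,\ t\in I_s}(\rho_sa_s-\rho_{s^-}a_{s^-}),
$$
and this sum telescopes. If there is a longest word $s$ with $t\in I_s$, then
$\rho(t)=\rho_s$ and $\varphi(t)=a_s\in\mathbb D$. Otherwise $t=t_\sigma$ for an
infinite word $\sigma=((\varepsilon_j,n_j))_j$, and
$\varphi(t)=\lim_na_{\sigma|n}$. This limit equals $\sum_j\varepsilon_j2^{-j}$
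if $\sigma$ is a branch of $T_\omega$, and belongs to $\mathbb D$ if it is not.
Consequently, the range of $\varphi$ is
$$
[-3,-1]\cup E_\omega\cup[1,3].
$$
By Lemma \ref{fill}, the image of $F$ on $\M\oplus\ell_2\cong\HH$ is closed if
and only if $\omega\in\mathcal P$.
\end{proof}

\begin{remark}
Compactness, positivity, invertibility and having a given eigenvalue are Borel
conditions. By Theorem \ref{closed5}, closedness for five forms is not
equivalent to any statement $\exists y\,\forall z\,\mathcal R(A,y,z)$ with
$\mathcal R$ Borel. Here $y$ and $z$ may be multipliers, vectors, operators, or
sequences of these. This excludes all criteria of the type of Proposition
\ref{criterion}, and all countable Boolean combinations of them. By Theorem
\ref{closed34}, five is the least number of forms for which this happens.
\end{remark}

\section{The non-homogeneous case}

We now consider quadratic functions $\phi_j(x)=\PI{A_jx}{x}+\PI{x}{a_j}+b_j$,
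with $A_j\in\Sa$, $a_j\in\HH$ and $b_j\in\R$. Homogenization costs one form, so
the Borel threshold lies between three and four functions.

\begin{proposition}\label{nonhom}
The joint image of three quadratic functions on $\HH$ is a Borel set. For every
bounded analytic set $E\subset\R$ there is $\Phi=(\phi_1,\dots,\phi_4)$, with
$A_4=I$, such that $\Phi(\HH)\cap(\{0\}\times\R)=\{0\}\times E$.
\end{proposition}
\begin{proof}
On $\HH\times\R$ consider the forms
\begin{equation}\label{homog}
\hat\phi_j(x,t)=\PI{A_jx}{x}+t\PI{x}{a_j}+t^2b_j .
\end{equation}
The joint image of $\phi_1,\phi_2,\phi_3$ is the section at height $1$ of the
joint image of $\hat\phi_1,\hat\phi_2,\hat\phi_3,t^2$. It is Borel by Theorem
\ref{four}.

For the second assertion, write $E=\alpha(G)$ as in \eqref{rep}. Let $\beta$ be
a continuous periodic function equal to $\alpha-1/\cos^2$ on $[0,1]$. Lemma
\ref{weight} gives a weight $f$ with $G=\{\rho_f=1\}$, and a real functional $u$
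with $u(v_t)=\beta(t)\cos t$. The affine hyperplane
$$
\mathcal A=\{y\in\KK:\re Ly=1\}
$$
is isometric to $\HH$. On it, put $\Phi(y)=(q_f(y),\|y\|^2+u(y))$. By Lemma
\ref{zeros}, the zeros of $q_f$ in $\mathcal A$ are the vectors $v_t/\cos t$
with $t\in G$. At such a vector the last component equals
$1/\cos^2t+\beta(t)=\alpha(t)$.
\end{proof}

\section{Applications}

A tuple $A$ is \emph{non-degenerate} if $F_A(x)=0$ implies $x=0$. In finite
dimension at least three, a pair is non-degenerate exactly when it has a
positive definite linear combination \cite{Calabi}. Results of this type certify
that a quadratic system has no solution. We refer to \cite{PT} for a survey, and
to \cite{WSN} for systems of two quadratic functions on $\R^n$. The next theorem
shows where such certificates cease to exist on Hilbert spaces. Quadratic
functions are parametrized here by $\Sa\times\HH\times\R$.

\begin{theorem}\label{feasible}
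Each of the following sets is Borel for $m=2$ and complete coanalytic for $m=3$:
\begin{itemize}
\item[(i)] the set of non-degenerate $A\in\Sa^m$;
\item[(ii)] the set of $m$-tuples of quadratic functions for which the system
$\phi_1\le0,\dots,\phi_m\le0$ has no solution in $\HH$.
\end{itemize}
\end{theorem}
\begin{proof}
Both sets are coanalytic by definition. A pair $A$ is degenerate if and only if
$(A,I)\in Z_2$. With the notation \eqref{homog}, two inequalities have a common
solution if and only if the system
$$
\hat\phi_1(x,t)+s_1^2=\hat\phi_2(x,t)+s_2^2=0,\qquad t^2>0
$$
has a solution in $\HH\times\R^3$. So the case $m=2$ follows from Proposition
\ref{Z}.

For $m=3$, let $f=f(T,w)$ with $w_n=2^{-n-1}$. By \eqref{treeweight},
$\rho_f(t)=1$ if and only if $t=t_\sigma$ for an infinite branch $\sigma$ of
$T$. By Lemma \ref{zeros}, $q_f$ is non-degenerate exactly when $T$ has no
infinite branch. This proves (i).

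For (ii), let $\ell_1,\ell_2,\ell_3$ be the coordinate functionals of a basis of
$\R^3$ contained in $\Int\Gamma$. Let $\phi_j$ be the restriction of
$\ell_j\circ q_f$ to the hyperplane $\mathcal A=\{\re Ly=1\}$, which does not
depend on $T$. If $\phi_j(y)\le0$ for all $j$, then
$-q_f(y)\in\Int\Gamma\cup\{0\}$. By Lemma \ref{zeros}, $q_f(y)=0$, and $T$ has
an infinite branch. Conversely, an infinite branch $\sigma$ gives the solution
$v_{t_\sigma}/\cos t_\sigma$.
\end{proof}

Part (i) shows that $Z_3$ is not Borel. So the exceptional set $\mathcal E$
cannot be omitted from Theorem \ref{four}.

\subsection{S-Procedure}
The S-procedure seeks to express an implication between quadratic inequalities
through the existence of multipliers. For homogeneous forms and a non-strict
conclusion, this is possible with two constraints under definiteness and Slater
assumptions \cite{Polyak,CFM}. Consider instead the strict implication
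\begin{equation}\label{SP}
\phi_1(x)\le0,\ \ \phi_2(x)\le0\quad\Longrightarrow\quad\phi_0(x)>0
\qquad(x\in\HH).
\end{equation}

\begin{corollary}
There is no standard Borel space $\Lambda$ of multipliers, together with a Borel
condition $\mathcal R(\phi_0,\phi_1,\phi_2,\lambda)$, such that for all
quadratic functions \eqref{SP} holds if and only if $\mathcal R$ holds for some
$\lambda\in\Lambda$.
\end{corollary}
\begin{proof}
Otherwise the set of triples satisfying \eqref{SP} would be analytic. By Theorem
\ref{feasible}(ii) it is complete coanalytic.
\end{proof}

The obstruction thus persists if scalar multipliers are replaced by sequences,
bounded operators or measures. It is an infinite dimensional phenomenon: on
$\R^n$, condition \eqref{SP} is semialgebraic in the coefficients.

\section{Conclusions}

On a separable Hilbert space, the joint image of at most four quadratic forms,
or of at most three quadratic functions, is a Borel set. With one more, every
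bounded analytic subset of the line occurs as a section, even under Polyak's
definiteness hypothesis. See Theorems \ref{four} and \ref{universal} and
Proposition \ref{nonhom}.

These results also delimit the possible answers to the question raised in
\cite{CFM}. For three forms with a positive invertible combination, the
criterion of Proposition \ref{criterion} has the least possible logical
complexity. From five forms on, no criterion is logically simpler than the
definition of closedness. See Theorems \ref{closed34} and \ref{closed5}.

Two cases are not covered by our arguments. We do not know whether closedness is
already $\PP$-complete for four non-homogeneous quadratic functions, or for five
Hermitian forms on a complex Hilbert space.

\end{document}
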